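# A Short Proof of the Unconstrained Parameterization of LPV Input-Output Models with a Common Lyapunov Matrix: with a Riccati-Free Variant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kon et al. parameterized, without constraints, all discrete-time linear parameter-varying (LPV) input-output (IO) models whose output recursion has a common quadratic Lyapunov function. Their proof imports a solvability theorem for a singular Riccati equation and a lemma on matrix Cayley transformations. In this paper, a short proof is given that imports neither. Multiplication by the Cholesky factor of the Lyapunov matrix leaves all model coefficients in a single row. The resulting identity gives necessity and sufficiency at once, and also leads to unique solvability of the Riccati equation. A diagonal rescaling of the same factor then produces a complete parameterization in which no Riccati equation is solved. These results hold for any nonempty scheduling set and arbitrary coefficient functions. Quadratic and asymptotic stability of the full model follow under a uniformity condition, which holds for continuous coefficients on a compact set.

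## I. Introduction

A model estimated from noisy data may be unstable even though the measured system is not. Imposing a Lyapunov inequality during estimation prevents this, at the price of a constrained optimization problem. It is therefore attractive to use model parameters for which the inequality holds automatically.

Such parameters are available for recurrent neural models [2] and for LPV state-space models [3]. IO models are more rigid, because every row of their companion matrix except the first is fixed. This case was solved by Kon, van de Wijdeven, Bruijnen, Tóth, Heertjes and Oomen [1, Theorems 7 and 10]. Later work treats structured models [4] and dissipativity [5].

The proof in [1] completes a square, extracts a Riccati inequality, and handles necessity and sufficiency separately, with a second expansion of the Lyapunov inequality for sufficiency. Two further steps are imported. One is unique solvability of a Riccati equation with zero input weight, taken from deadbeat control [6]. The other is a Cayley representation of matrix contractions [3]. All comparisons below are with this proof; of [4] and [5], only the abstracts were consulted.

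The main contribution of this paper is a self-contained proof of the result of [1], organized around one triangular factorization. It has the following parts.

- **C1)** One identity from which both implications and the Riccati solvability follow (Sections IV-A and IV-B). The only fact from analysis needed is that a bounded increasing sequence of symmetric matrices converges.
- **C2)** A closed-form description of all admissible Lyapunov matrices (Section IV-C). It shows that an unconstrained parameterization of the same models needs neither Riccati solvability nor this limit.

Several ingredients are classical. Descriptions of all feedback gains compatible with a quadratic Lyapunov function appear in [7], [8], and identity (7) below is the completed square of [1, Lemma 5]. Reading such identities from a triangular array is the method of square-root filtering [9]. The existence argument is value iteration [10], and the uniqueness argument is Krasnosel'skii's comparison for concave operators [11]. Order and homogeneity were recently applied in [12], through nonlinear Perron–Frobenius theory, to Riccati equations with a positive definite input weight. Shrinking a nilpotent matrix by a diagonal similarity is standard [13], but no earlier use of it for C2 is known to the author.

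*Notation.* All matrices are real. The symbols $\succ$ and $\succeq$ denote the definite and semidefinite orders on symmetric matrices, and $\|\cdot\|$ is the Euclidean or spectral norm. The set of upper triangular $n\times n$ matrices with positive diagonal is $\mathcal U$. Each $P\succ0$ has a unique Cholesky factor $R\in\mathcal U$ with $P=R^\top R$. Empty blocks are omitted and have norm zero.

## II. Problem Formulation

The model under study is

$$y_k=-\sum_{i=1}^{n}a_i(\rho_k)y_{k-i}+\sum_{i=0}^{n_b-1}b_i(\rho_k)u_{k-i},\tag{1}$$

where $n,n_b\ge1$ and $\rho_k$ lies in a nonempty set $\mathbb P$. As in [1], the signals $u_k,y_k$ are scalar. Vector signals are covered in Remark 6.

Let $K(\rho)=[a_1(\rho)\ \cdots\ a_n(\rho)]$. For zero input, the vector of the last $n$ outputs is propagated by

$$A(\rho)=F-GK(\rho),\qquad F=\begin{bmatrix}0&0\\ I_{n-1}&0\end{bmatrix},\qquad G=\begin{bmatrix}1\\0\end{bmatrix}\in\mathbb R^n.\tag{2}$$

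Note that $F^n=0$. The problem is to generate, from free parameters, exactly those functions $K$ for which some $P\succ0$ satisfies

$$P-A(\rho)^\top PA(\rho)\succ0\qquad\forall\rho\in\mathbb P.\tag{3}$$

The solution in [1] is expressed through

$$\begin{aligned}K_P&=(G^\top PG)^{-1}G^\top PF,\\ S(P)&=F^\top PF-F^\top PG(G^\top PG)^{-1}G^\top PF.\end{aligned}\tag{4}$$

Both are continuous on the set of $P\succ0$.

## III. Stable LPV-IO Models

The main theorem of [1] is a statement about (3). This section records what (3) means for model (1), and is not needed for the proofs in Section IV.

Appending the past inputs to the state gives the state matrix

$$\mathcal A(\rho)=\begin{bmatrix}A(\rho)&GL(\rho)\\0&F_b\end{bmatrix},\tag{5}$$

where $L=[b_1\ \cdots\ b_{n_b-1}]$ and $F_b$ is the lower shift of size $n_b-1$. The model is *quadratically stable* (QS) if some $\mathcal P\succ0$ satisfies $\mathcal P-\mathcal A(\rho)^\top\mathcal P\mathcal A(\rho)\succ0$ for all $\rho\in\mathbb P$.

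**Lemma 1.** *Every QS model satisfies (3) for some $P\succ0$. Conversely, suppose that $L$ is bounded and that $P-A(\rho)^\top PA(\rho)\succeq\varepsilon I$ on $\mathbb P$, with $P\succ0$ and $\varepsilon>0$. Then the model is QS, and $y_k\to0$ for every scheduling signal and every input that is eventually zero.*

*Proof.* The leading block of the QS inequality is (3), with $P$ the leading block of $\mathcal P$.

For the converse, write $P=R^\top R$, so that $\sup_\rho\|RA(\rho)R^{-1}\|<1$. Let $\Delta=\operatorname{diag}(1,\frac12,\frac14,\dots)$ have size $n_b-1$, and let $T=\operatorname{diag}(R,s\Delta)$. The diagonal blocks of $T\mathcal AT^{-1}$ are $RAR^{-1}$ and $F_b/2$, and its upper right block is $s^{-1}RGL\Delta^{-1}$. Hence $\sup_\rho\|T\mathcal A(\rho)T^{-1}\|<1$ for large $s$. Both claims follow, with $\mathcal P=T^\top T$. ∎

**Remark 2.** For continuous coefficients on a compact $\mathbb P$, (3) implies the hypotheses of the converse, so (3) is equivalent to QS. Some uniformity is needed here, and is implicit in [1, Lemma 4].

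Indeed, take $n=1$, $n_b=2$, $a_1=\rho$, $b_1=1$ and $\mathbb P=(-1,1)$. Then (3) holds with $P=1$. A QS certificate, scaled to $\mathcal P=\left[\begin{smallmatrix}1&p\\p&q\end{smallmatrix}\right]$, would satisfy $(1-\rho^2)(q-1)>(p+\rho)^2$. Letting $\rho\to\pm1$ forces both $p=-1$ and $p=1$.

## IV. Unconstrained Parameterization by Triangular Factorization

### A. Confining $K(\rho)$ to One Row

For $R\in\mathcal U$, let $R_1$ be its first row, $R_2$ the remaining rows, and $r$ its $(1,1)$ entry. Triangularity gives $R_1G=r$ and $R_2G=0$, with the following consequence.

**Lemma 3.** *Let $P=R^\top R$ with $R\in\mathcal U$. Then*

$$K_P=r^{-1}R_1F,\qquad S(P)=(R_2F)^\top R_2F,\tag{6}$$

*and every $K\in\mathbb R^{1\times n}$ satisfies*

$$(F-GK)^\top P(F-GK)=S(P)+(K-K_P)^\top G^\top PG\,(K-K_P).\tag{7}$$

*Proof.* Inserting $G^\top P=r^\top R_1$, $G^\top PG=r^\top r$ and $P=R_1^\top R_1+R_2^\top R_2$ in (4) gives (6). Therefore

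$$R(F-GK)=\begin{bmatrix}r(K_P-K)\\ R_2F\end{bmatrix}.$$

Multiplying each side on the left by its transpose gives (7). ∎

### B. Convex and Unconstrained Reparameterization of $K(\rho)$

The main theorem can now be proved. Part (i) comprises [1, Theorems 7 and 10]. Part (ii) is the result that [1] takes from [6] so that $X_W$ can be chosen freely.

**Theorem 4.** *(i) Let $K:\mathbb P\to\mathbb R^{1\times n}$ be any function, let $P\succ0$, and let $X_Q$ be a scalar with $X_Q^\top X_Q=G^\top PG$. The following are equivalent.*

*(a) Inequality (3) holds.*

*(b) There are $W=X_W^\top X_W\succ0$, with $X_W$ square, and $M:\mathbb P\to\mathbb R^{1\times n}$, with $M(\rho)^\top M(\rho)\prec I$ on $\mathbb P$, such that*

$$P-S(P)=W,\tag{8}$$

$$K(\rho)=K_P+X_Q^{-1}M(\rho)X_W.\tag{9}$$

*(c) There are an invertible $X_W$ and functions $X_M:\mathbb P\to\mathbb R\setminus\{0\}$ and $Z_M:\mathbb P\to\mathbb R^{n-1}$ such that (8) and (9) hold with $W=X_W^\top X_W$ and*

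$$M=\frac{\begin{bmatrix}1-N&-2Z_M^\top\end{bmatrix}}{1+N},\qquad N=X_M^2+\|Z_M\|^2.\tag{10}$$

*When these hold, any square factor of $W$ can serve as $X_W$.*

*(ii) For every $W\succ0$, the Riccati equation (8) has exactly one solution $P\succ0$.*

*Proof.* **(a) ⇔ (b).** Define $W$ by (8), and let $H=X_Q(K-K_P)$. By (7), the left side of (3) equals $W-H^\top H$. Thus (a), like (b), requires $W\succ0$. In that case every square factor $X_W$ is invertible, (9) holds precisely for $M=HX_W^{-1}$, and

$$P-A^\top PA=X_W^\top(I-M^\top M)X_W.$$

This congruence proves both implications.

**(b) ⇔ (c).** Formula (10) gives $1-\|M\|^2=4X_M^2/(1+N)^2>0$. Conversely, for $M=[m\ \ v^\top]$ with $\|M\|<1$, set

$$X_M=\frac{\sqrt{1-\|M\|^2}}{1+m}>0,\qquad Z_M=-\frac{v}{1+m}.$$

Then $N=(1-m)/(1+m)$, so $1+N=2/(1+m)$ and (10) holds.

**(ii).** By (7), $S(P)\preceq(F-GK)^\top P(F-GK)$ for every row $K$, with equality at $K=K_P$. The choices $K=K_P$, $K=0$ and $K=K_{P'}$ show that, for $P,P'\succ0$ and $\tau>0$,

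$$0\preceq S(P)\preceq F^\top PF,\qquad P\preceq\tau P'\ \Rightarrow\ S(P)\preceq\tau S(P').\tag{11}$$

For existence, let $P_0=W$ and $P_{j+1}=W+S(P_j)$. Since $F^n=0$, the matrix $\bar P=\sum_{i=0}^{n-1}(F^i)^\top WF^i$ satisfies $\bar P=W+F^\top\bar PF$. Induction using (11) gives

$$W\preceq P_j\preceq P_{j+1}\preceq\bar P.$$

Hence $P_j$ converges to some $P\succeq W$, which solves (8) by continuity of $S$.

For uniqueness, let $P,P'\succ0$ solve (8), and let $\tau$ be the least number with $P\preceq\tau P'$. Then $\tau P'-P$ is singular, while (8) and (11) give

$$\tau P'-P=(\tau-1)W+\tau S(P')-S(P)\succeq(\tau-1)W.$$

So $\tau\le1$ and $P\preceq P'$. By symmetry, $P=P'$. ∎

This completes the proof of the result of [1]. The proof also shows that no model is lost by taking $X_M>0$ and $X_W\in\mathcal U$. As in [1, Remark 9], writing $X_M$ and the diagonal of $X_W$ as exponentials leaves no constraint on any parameter. For a one-point set $\mathbb P$, Lyapunov's theorem identifies the resulting rows $K$ with all stable time-invariant denominators of order $n$.

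### C. Eliminating the Riccati Equation

The only purpose of part (ii) is to supply all $P\succ0$ with $P-S(P)\succ0$. The triangular factor supplies them directly. For $R\in\mathcal U$ and $t>0$, define

$$J(R)=R_2FR^{-1},\qquad D_t=\operatorname{diag}(1,t,\dots,t^{n-1}).$$

**Theorem 5.** *For $U\in\mathcal U$, set*

$$t=\frac1{1+\|J(U)\|},\qquad R=UD_t.\tag{12}$$

*The map $U\mapsto R^\top R$ is a bijection from $\mathcal U$ onto $\{P\succ0: P-S(P)\succ0\}$. A function $K:\mathbb P\to\mathbb R^{1\times n}$ satisfies (3) for some $P\succ0$ if and only if*

$$K(\rho)=r^{-1}\Big(R_1F+M(\rho)\big(I-J(R)^\top J(R)\big)^{1/2}R\Big)\tag{13}$$

*for some $U\in\mathcal U$ and some $M$ of the form (10) with $X_M$ nowhere zero.*

*Proof.* For any $R\in\mathcal U$ and $P=R^\top R$, (6) gives

$$P-S(P)=R^\top\big(I-J(R)^\top J(R)\big)R.$$

This matrix is positive definite exactly when $\|J(R)\|<1$.

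Since $D_tFD_t^{-1}=tF$, it follows that $J(UD_t)=tJ(U)$. Thus (12) gives $\|J(R)\|=1-t<1$. Conversely, each $R\in\mathcal U$ with $\|J(R)\|<1$ arises from exactly one $U$, namely $U=RD_t^{-1}$ with $t=1-\|J(R)\|$. This proves the bijection.

Finally, (13) is (9) with $X_Q=r$ and $X_W=(I-J(R)^\top J(R))^{1/2}R$, so the last claim follows from Theorem 4(i). ∎

Theorem 5 does not use Theorem 4(ii). It generates the same models as [1], and $U$ has as many free entries as a triangular $X_W$. The map (12) is continuous, although the spectral norm need not be differentiable where the largest singular value is repeated.

**Remark 6 (vector signals).** The number of inputs plays no role in (3). For $p$ outputs, let $F$ be the block shift, $G$ the first $p$ columns of $I_{np}$, $R_1$ the first $p$ rows of $R$, and $r=R_1G$. Take $X_Q$ of size $p\times p$ and $D_t=\operatorname{diag}(I_p,tI_p,\dots,t^{n-1}I_p)$. The proofs above are unchanged, except that (10) is replaced by the matrix formula of [3],

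$$M^\top=\begin{bmatrix}I-N\\-2Z\end{bmatrix}(I+N)^{-1},\qquad N=X^\top X+Z^\top Z+Y-Y^\top.$$

Here $X,Y\in\mathbb R^{p\times p}$, $X$ is invertible, and $Z\in\mathbb R^{(n-1)p\times p}$.

To verify this formula, note that whenever $I+N$ is invertible, its first equation alone implies

$$(I+N)^\top(I-MM^\top)(I+N)=2(N+N^\top)-4Z^\top Z.\tag{14}$$

For the stated $N$, the matrix $I+N$ has positive definite symmetric part and is therefore invertible. The right side of (14) is then $4X^\top X$, so $\|M\|<1$.

Conversely, let $\|M\|<1$, and split $M^\top$ into its top square block $M_1$ and the remainder $M_2$. Then $I+M_1$ is invertible, and the first equation holds with $N=2(I+M_1)^{-1}-I$ and $Z=-M_2(I+M_1)^{-1}$. By (14), $\frac12(N+N^\top)-Z^\top Z=X^\top X$ for some invertible $X$. Taking $Y=N/2$ gives the second equation.

## V. Application to Second-Order Models

The identification example in [1] has $n=2$, for which Theorem 5 has a simple geometric form. Multiplying $U$ by a positive scalar does not change (13), so let

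$$U=\begin{bmatrix}1&c\\0&d\end{bmatrix},\qquad c\in\mathbb R,\quad d>0.$$

Then $J(U)=[d\ \ {-c}]$, and (12) becomes

$$R=\begin{bmatrix}1&\alpha\\0&\beta\end{bmatrix},\qquad(\alpha,\beta)=\frac{(c,d)}{1+\sqrt{c^2+d^2}}.$$

Up to scale, the admissible Lyapunov matrices therefore correspond to the open half disc $\alpha^2+\beta^2<1$, $\beta>0$. The map (12) compresses the upper half plane radially onto this half disc. By (6), (8) and (9), the coefficient values certified by $(\alpha,\beta)$ fill the ellipse

$$\begin{bmatrix}a_1-\alpha&a_2\end{bmatrix}\begin{bmatrix}1-\beta^2&\alpha\\ \alpha&\alpha^2+\beta^2\end{bmatrix}^{-1}\begin{bmatrix}a_1-\alpha\\a_2\end{bmatrix}<1.$$

A second-order model satisfies (3) for some $P\succ0$ exactly when the range of $(a_1,a_2)$ lies in one such ellipse. This is an explicit formula for the coefficient sets plotted in [1].

## VI. Conclusion

The parameterization of [1] follows from the fact that a triangular factor keeps the model coefficients in one row. The resulting identity reduces necessity and sufficiency to one congruence, and Riccati solvability to the order relations (11) together with $F^n=0$. Rescaling the columns of the factor removes the Riccati equation altogether, without losing any model that satisfies (3). For continuous coefficients on a compact scheduling set, these models are exactly the quadratically stable ones.
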